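# Certified Reduction of Polynomial ODEs with Error Linear in the Distance to the Nearest Reducible Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact reductions of ordinary differential equations (ODEs) are destroyed by small changes of the parameters. An established remedy is to search for a nearby *reference model* that is exactly reducible. We study polynomial ODEs of fixed degree under arbitrary linear reductions, which include forward and backward differential equivalence and their compositions. Let $\varepsilon_k$ be the distance from a given model to the nearest one that reduces exactly to $k$ variables. We compute in polynomial time (i) an ODE with $k$ variables, obtained by a projection and one polynomial damping term; and (ii) an error certificate for it, valid along trajectories that stay in the unit ball, which is linear in $\varepsilon_k$ up to an arbitrarily small additive precision. The factor depends on norms of the vector field and exponentially on the time horizon, but not otherwise on $k$ or on the number of variables. It is uniform in time when the linear part is sufficiently dissipative. Finally, we show that reference models are much harder to find. When all initial conditions are allowed, one can be computed at distance $\varepsilon_k^{1/(k+1)}$, up to polynomial factors, whereas for each $k\ge 8$ every exponent above $1/(k-6)$ is NP-hard, already for quadratic ODEs.

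## 1 Introduction

Large systems of polynomial ODEs arise in chemistry, systems biology and circuit design, and their size has motivated automatic reduction techniques. Differential equivalences reduce a system by partitioning its variables [5], and constrained lumping allows arbitrary linear combinations of them [19]. Both are exact, so a small error in one coefficient can leave a highly redundant model with no reduction at all.

Cardelli, Tribastone, Tschaikowski and Vandin [6,4] addressed this with approximate differential equivalence. Given a tolerance, they compute a partition, perturb the coefficients to obtain a reference model for which the partition is exact, and bound the effect of a sufficiently small perturbation by reachability analysis. Approximate constrained lumping [14] carries the idea of a tolerance over to linear combinations. These methods bound the error of the reduction that they return, but they do not compare it with the best reduction of the same size. This leaves a basic question open. *If a model is a slight perturbation of one that reduces to $k$ variables, can we find a model with $k$ variables whose error is proportional to that perturbation?*

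We answer it affirmatively. Let $\varepsilon_k$ be the distance to the nearest model with an exact linear reduction of order $k$ (Section 2). For ODEs of fixed degree, in suitable units, our algorithm returns an ODE with $k$ variables and a certified error of at most

$$K\,a^4e^{5\mu T}(\varepsilon_k+\tau)$$

up to time $T$, along all trajectories that stay in the unit ball (Section 3). Here $K$ depends only on the degree, $a$ measures the affine part of the vector field, $\mu\ge0$ is an explicit growth rate, and $\tau$ is a precision whose cost is logarithmic. No stability or smallness of $\varepsilon_k$ is assumed. One run therefore competes with every partition, every linear lumping, and every sequence of forward and backward reductions of any nearby model.

The algorithm never looks for a reference model. It computes one ellipsoid that contains the reachable states and another that measures the sensitivity of the observables. Any nearby reducible model forces the first to be thin across its invariant subspace, and the second to be thin along the directions that it discards. Together they have at most $k$ significant directions, and we project onto these (Section 4).

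Avoiding the reference model is necessary (Section 5). With all initial conditions allowed, the best distance at which it can be found in polynomial time is $\varepsilon_k^{(1+o(1))/k}$, up to polynomial factors and unless P = NP. Thus a search for reference models needs about $k$ times as many correct digits in the parameters as our algorithm does.

*Further related work.* Approximate linear lumping goes back to Kuo and Wei [12] for monomolecular networks and to Li and Rabitz [15] for general kinetics. For partitions, finding a smallest approximate quotient is NP-hard for labelled Markov chains [11] and for graphs [10]. For a linear system, the distance to one with any reduction at all is essentially the distance to uncontrollability or unobservability, which can be estimated efficiently [9]. Theorem 4(ii) shows that quadratic systems behave differently. Its rank-one test follows an idea familiar from MinRank [3] and quiver Grassmannians [21].

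Our projection step is Moore's balancing [17], and our equation for the sensitivity matrix is akin to the algebraic Gramians of Benner and Goyal [1]. We also use ellipsoidal reachability [13] and contraction metrics [16]. Otto, Padovan and Rowley [18] balance sampled states against sampled gradients. For stable linear systems, the Hankel singular values compare balancing with every model of the same order [8], a stronger benchmark than ours. For nonlinear systems, error bounds in terms of discarded singular values are known under structural hypotheses such as symmetry of the nonlinearity [2,20]. To our knowledge, no earlier method for polynomial ODEs has a guarantee relative to the nearest reducible model.

*Notation and basic definitions.* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We set $\langle v,h\rangle_G=v^TGh$, with norm $\|\cdot\|_G$. The order $\preceq$ is the semidefinite one. For $X\succeq0$, let

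$$\mathcal E(X)=\{X^{1/2}u:\|u\|\le1\}=\{x:xx^T\preceq X\}.$$

The orthogonal projection onto a subspace $E$ is $P_E$, and $w_E(X)=\|P_EXP_E\|$. The degree bound $d\ge2$ is fixed throughout. The letter $K$ denotes constants that depend only on $d$ and may change between occurrences.

## 2 Background

A *model* $\mathcal M=(q,B,C)$ consists of an ODE over $\mathbb R^n$ with a set of initial conditions,

$$\dot x=q(x)=b+Ax+\sum_{r=2}^dQ_rx^{\otimes r},\qquad x(0)=Bu,\quad\|u\|\le1,$$

and observables $Cx$. Each $Q_r\in\mathbb R^{n\times n^r}$ is symmetric in its $r$ arguments. A single column $B$ covers an initial value problem, while $B=I$ allows every initial condition in the unit ball. Uncertain parameters can be treated as constant variables, as in [6].

**Definition 1 (Exact reduction).** *An exact reduction of $\mathcal M$ is a pair of subspaces $N\subseteq U\subseteq\mathbb R^n$ such that $\operatorname{ran}B\subseteq U$, $q(U)\subseteq U$, $CN=0$, and $q(x+h)-q(x)\in N$ for all $x\in U$ and $h\in N$. Its order is $\dim U-\dim N$.*

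In this case $q$ induces a polynomial ODE on $U/N$ that reproduces the observables. Separating degrees and polarizing, the conditions on $q$ become

$$b\in U,\quad AU\subseteq U,\quad Q_rU^{\otimes r}\subseteq U,\quad AN\subseteq N,\quad Q_r(N\otimes U^{\otimes(r-1)})\subseteq N.\tag{1}$$

A backward differential equivalence is the case where $N=0$ and $U$ consists of the vectors that are constant on blocks. A forward one is the case where $U=\mathbb R^n$ and $N$ consists of the vectors with zero block sums. Constrained lumping allows any $N$ with $U=\mathbb R^n$. An exact reduction of $U/N$ pulls back to one of $\mathcal M$, so compositions are covered too.

We measure tensors by

$$\|Q_r\|_\circ=\max\Big\{\|Q_r\|,\ \max_{\|h\|=1}\|Q_r(h\otimes I)\|_F\Big\}.$$

Both terms are spectral norms of rearrangements of $Q_r$. They are at most the Euclidean norm of the corresponding polynomial coefficients.

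**Definition 2 (Reference model).** *The distance between two models of degree at most $d$ and equal dimensions is the largest of $\|b-\tilde b\|$, $\|A-\tilde A\|$, $\|Q_r-\tilde Q_r\|_\circ$, $\|B-\tilde B\|$ and $\|C-\tilde C\|$. A reference model of order $k$ is a model with an exact reduction of order at most $k$. We let $\varepsilon_k$ be the infimum of the distances from $\mathcal M$ to such models.*

In particular, take any partition with $k$ blocks, and in the forward case let the observables be combinations of block sums. Then $\varepsilon_k$ is at most the Euclidean perturbation that [6] minimizes for this partition.

*Example 1.* Let $B=I$, observe $x_1$, and consider

$$\dot x_1=-x_1+(x_2+3x_3)^2+\eta x_2x_3,\qquad \dot x_2=-x_2+3x_1x_3,\qquad \dot x_3=-x_3-x_1x_3.$$

For $\eta=0$, the variables $x_1$ and $x_2+3x_3$ obey a closed system, corresponding to $N=\operatorname{span}\{(0,3,-1)\}$. Hence $\varepsilon_2\le|\eta|$, although this reduction does not come from a partition.

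## 3 Approximate Linear Reductions

*Definitions.* We normalize the model so that

$$\|B\|\le1,\qquad\|C\|\le1,\qquad L:=\max_{2\le r\le d}\|Q_r\|_\circ\le d^{-2}4^{-d}.\tag{2}$$

The last condition only fixes the unit of time. Let $\omega$ be the largest eigenvalue of $(A+A^T)/2$, and put

$$\mu=\max(0,\omega+2),\qquad a=1+2\|A\|+\|b\|,\qquad S=A+(1-\mu)I.$$

Fix a horizon $T\ge0$. If $\mu=0$, we allow $T=\infty$ and read $\mu T$ as $0$. A time $t\le T$ is *admissible* for a solution $x$ if $\|x\|\le1$ throughout $[0,t]$.

The algorithm uses the following maps on symmetric matrices:

$$\mathcal R(Y)=\int_0^\infty e^{St}Ye^{S^Tt}\,dt,\qquad \mathcal H(Y)=\mathcal R(Y+SYS^T),\qquad \operatorname{cap}Z=2Z(I+Z)^{-1},$$

$$\Phi(Y)=d\Big(bb^T+\sum_{r=2}^dQ_rY^{\otimes r}Q_r^T\Big).$$

The maps $\mathcal R^*$ and $\mathcal H^*$ are defined with $S^T$ in place of $S$. Finally, $\Psi_X(G)$ is the symmetric matrix, linear in $G$, such that

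$$h^T\Psi_X(G)h=d\sum_{r=2}^dr^2\operatorname{tr}\!\Big(G\,Q_r\big(hh^T\otimes(4X)^{\otimes(r-1)}\big)Q_r^T\Big).$$

Informally, $\Phi$ pushes an ellipsoid through the vector field, $\operatorname{cap}$ intersects it with the unit ball, and $\Psi_X$ pulls a metric back through the Jacobians.

**Algorithm 1.** *Input:* a model satisfying (2), an order $1\le k<n$, a horizon $T$, and a precision $\tau\in(0,1]$.

1. Set $s=\max(1,\lceil3\mu T\rceil)$, $m=1+\lceil2\log_2(1/\tau)\rceil$ and $Z_0=\mathcal H(BB^T)$.
2. For $i=1,\dots,s$: start from $Z=I$, repeat $m$ times the update $Z\leftarrow4Z_{i-1}+2\mathcal R(\Phi(\operatorname{cap}Z))$, and call the result $Z_i$.
3. Set $Y=\operatorname{cap}Z_s$ and $X=Y+a^{-2}\big(AYA^T+\Phi(Y)/d\big)+\tau^2I$.
4. Solve the linear equation
$$G=\mathcal H^*(C^TC+\tau^2I)+\frac{\mathcal H^*\big(A^TGA+\Psi_X(G)\big)}{32a^4}+\mathcal R^*(\Psi_X(G)).$$
5. Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $X^{1/2}GX^{1/2}$, and let the columns of $O$ be orthonormal eigenvectors for the first $k$. Set $V=X^{1/2}O$, $W=O^TX^{-1/2}$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$.
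6. Set $\beta=17a^2e^{\mu T}$ and $p=\lceil\log_2(2da\beta)\rceil$. Return the certificate $\beta\sigma_{k+1}$ and the ODE
$$\dot y=Wq(Vy)-\sigma_{k+1}^2\|y\|^{2p}\Sigma^{-2}y,\qquad y(0)=Wx(0),\tag{3}$$
with observables $CVy$.

The following is our main result. All proofs are in the appendix.

**Theorem 1.** *Let $\mathcal M$ satisfy (2). Algorithm 1 uses a number of operations polynomial in the size of $\mathcal M$, in $\mu T$ and in $\log(1/\tau)$. For every initial condition of $\mathcal M$ and every admissible time $t$, the solution of (3) exists on $[0,t]$ and*

$$\|Cx(t)-CVy(t)\|\ \le\ \beta\sigma_{k+1}\ \le\ K\,a^4e^{5\mu T}(\varepsilon_k+\tau).$$

The matrices $X$ and $G$ do not depend on $k$. A single run thus gives certificates for all orders, and no tolerance has to be guessed.

*Remark 1 (Units).* To obtain (2), divide $q$ by any $\kappa>0$ with $\kappa\ge d^24^dL$. This multiplies $\varepsilon_k$ by at most $\max(1,1/\kappa)$. In the original units, $\mu T$ becomes $T\max(0,\omega+2\kappa)$. Hence fast dissipative linear terms affect the bound only polynomially, and the bound is uniform in time when $\omega\le-2\kappa$. For an affine ODE with $\omega\le0$, choosing $\kappa=1/T$ makes it polynomial in $T$.

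*Remark 2 (Sharpness).* Neither the linear dependence on $\varepsilon_k$ nor an exponential factor can be avoided. Take $n=k+1$, $q(x)=\omega x$ with $\omega>0$, $C=I$, and $B=\operatorname{diag}(e^{-\omega T},\dots,e^{-\omega T},\varepsilon)$ with $\varepsilon\le e^{-\omega T}$. Then $\varepsilon_k\le\varepsilon$. Any linear map into $\mathbb R^k$ identifies two initial conditions $\pm\varepsilon h$ with $\|h\|=1$. A model initialized through this map therefore errs by at least $\varepsilon e^{\omega T}$ on one of them.

*Remark 3 (Precision).* We count real arithmetic operations and treat symmetric eigendecomposition as a primitive. For rational data, polynomially many bits suffice. Round $\mu$ and $a$ upward, and round each $\operatorname{cap}Z$ upward by at most $\tau^2I$ while keeping it below $2I$. The enclosures remain valid, the estimates gain terms of order $\tau^2$, and $X$ and $G$ become rational of polynomial size. Their eigenvalues lie in $[\tau^2,4a^2]$, so step 5 can be carried out with exponentially small relative error in $X$ and $G$, which affects only constants.

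## 4 Error Bounds

Theorem 1 combines two statements, both for models satisfying (2). The first shows that the certificate is sound and makes no mention of reference models.

**Theorem 2.** *For every admissible time $t$, the solution of (3) satisfies $\|y(t)\|<2$ and*

$$\|x(t)-Vy(t)\|_G\le17a^2e^{\mu t}\sigma_{k+1}.$$

It rests on two lemmas, which describe $X$ and $G$.

**Lemma 1 (Reachable set).** *It holds that $\tau^2I\preceq X\preceq4I$. At every admissible time, $x(t)\in\mathcal E(X)$ and $\|X^{-1/2}\dot x(t)\|\le\sqrt{2d}\,a$.*

**Lemma 2 (Sensitivity).** *Step 4 has a unique solution. It satisfies $C^TC+\tau^2I\preceq G\preceq3a^2I$ and $A^TGA+\Psi_X(G)\preceq32a^4G$. For all $x,x'\in\mathcal E(4X)$,*

$$\|q(x)-q(x')\|_G\le8a^2\|x-x'\|_G,\tag{4}$$

$$2\langle x-x',\,q(x)-q(x')\rangle_G\le(2\mu-1)\|x-x'\|_G^2.\tag{5}$$

The damping in (3) is needed because a small error in the norm $\|\cdot\|_G$ does not control weakly observable variables. These could carry the reduced trajectory out of the region where (4) and (5) hold. The factor $\Sigma^{-2}$ makes the damping act mainly on those variables, at almost no cost in accuracy.

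*Remark 4 (Keeping the degree).* The damping can be dropped at the price of a factor depending on $k$. Let $j\le k$ be the largest index with $\sigma_j>\beta\sigma_{j+1}$, or $j=0$ if there is none, and use $\dot y=Wq(Vy)$ with order $j$. The first part of the proof of Theorem 2 gives $\|y-Wx\|\le\beta\sigma_{j+1}/\sigma_j<1$, so $\|y\|$ stays below $2$. This ODE has degree at most $d$, and its error is at most $\beta\sigma_{j+1}\le\beta^{k+1}\sigma_{k+1}$, which is still linear in $\varepsilon_k+\tau$.

The second statement shows that the certificate is small whenever a nearby reference model exists.

**Theorem 3.** *It holds that $\sigma_{k+1}\le Ka^2e^{4\mu T}(\varepsilon_k+\tau)$.*

This follows from the next lemma. It applies to all reference models at once, although the algorithm knows none of them.

**Lemma 3 (Thinness).** *Suppose that a model within distance $\varepsilon$ of $\mathcal M$ has an exact reduction $(N,U)$. Put $\Omega=a^2e^{8\mu T}(\varepsilon+\tau)^2$. Then $w_{U^\perp}(X)\le K\Omega$ and $w_N(G)\le Ka^2\Omega$.*

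## 5 The Cost of Finding a Reference Model

We now ask whether a similar guarantee can be reached by first finding a reference model. Call a model *tame* if it is quadratic with rational coefficients, has one observable, satisfies (2), and has $B=I$, $b=0$, $\|A\|\le3$ and $\mu=0$. The unit ball is then invariant, and Theorem 1 gives error at most $K(\varepsilon_k+\tau)$ at all times.

**Theorem 4.** *Fix $k\ge8$, $c>0$ and $\alpha\le1$. Given a tame model with $n$ variables and a rational $\varepsilon\ge n^{-O(1)}$, it is NP-hard to distinguish the case $\varepsilon_k\le\varepsilon$*

*(i) from the case $\varepsilon_k>n^c\varepsilon^\alpha$, if $\alpha>1/(k-6)$;*

*(ii) from the case $\varepsilon_{n-1}>n^c\varepsilon^\alpha$, if $k$ is even and $\alpha>2/(k-4)$.*

By (ii), a model may be very close to one with $k$ variables, and yet it is hard to find a comparably close model from which even one variable can be removed. The proof uses a chain of weak couplings that magnifies a tiny perturbation into a freely chosen truth assignment.

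The exponent in (i) is asymptotically optimal.

**Theorem 5.** *Let $\mathcal M$ satisfy (2) with $B=I$, and let $1\le k<n$ and $\tau\in(0,1]$. With a number of operations polynomial in the size of $\mathcal M$ and in $\log(1/\tau)$, one can compute a reference model of order $k$ at distance at most $K\sqrt n\,a^3(\varepsilon_k+\tau)^{1/(k+1)}$.*

*Discussion.* The construction in the proof of Theorem 5 turns any almost invariant subspace into a reference model, losing only polynomial factors. So Theorem 4 limits every method that certifies a lumping through its Euclidean invariance residual. Algorithm 1 escapes this limit because it weighs each direction by its influence on the observables. A direction that is hard to locate may be located badly, provided that it matters little.

These guarantees have costs. The reduced variables are linear combinations and need not be block sums. The benchmark is $\varepsilon_k$, which may exceed the least error of an arbitrary model with $k$ variables. The norms are Euclidean, so rescaling a large state space into the unit ball can increase $L$. We have not optimized the constants or evaluated the algorithm experimentally.

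## 6 Conclusion

We have shown that a polynomial ODE of fixed degree can be reduced in polynomial time, along bounded trajectories, with a certified error linear in its distance to the nearest exactly reducible model of the same order. The reducible model itself can be approached only with a Hölder exponent of about $1/k$, unless P = NP. It would be interesting to obtain the linear guarantee in the maximum norm with a growth rate independent of the dimension, and for reduced models that are again reaction networks.

## Appendix: Proofs

### A.1 Basic estimates

Write $g(x)=q(x)-Ax$. We have $\|S\|\le a$ and $(S+S^T)/2\preceq-I$, hence $\|e^{St}\|\le e^{-t}$. The following hold for positive semidefinite $X,Y,Z$. Items (a) and (b) also hold for the starred maps, with $S$ transposed.

**(a)** The matrix $Z=\mathcal R(Y)$ solves $SZ+ZS^T=-Y$. It is *stable*, meaning that $e^{St}Ze^{S^Tt}\preceq Z$ for $t\ge0$. Nonnegative combinations of stable matrices are stable.

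**(b)** We have $\|\mathcal R(Y)\|\le\|Y\|/2$ and $\|\mathcal H(Y)\|\le a^2\|Y\|$. Moreover $\mathcal H(Y)\succeq Y$, because $\mathcal H(Y)-Y=\mathcal R\big((I+S)Y(I+S)^T\big)$.

**(c)** We have $\operatorname{cap}Z\preceq2I$ and $\operatorname{cap}Z\preceq2Z$. If $x\in\mathcal E(Z)$ and $\|x\|\le1$, then $x\in\mathcal E(\operatorname{cap}Z)$. Indeed, on the range of $Z$ the inverse of $\operatorname{cap}Z$ is $(Z^{-1}+I)/2$.

**(d)** If $x\in\mathcal E(Y)$, then $g(x)\in\mathcal E(\Phi(Y))$. This follows from $(xx^T)^{\otimes r}\preceq Y^{\otimes r}$ and the Cauchy–Schwarz inequality for the $d$ summands of $g$. If $Y\preceq2I$, then (2) gives $\|\Phi(Y)\|\le d(\|b\|^2+1)\le da^2$.

**(e)** With $F=2X^{1/2}$, we have

$$h^T\Psi_X(Y)h=d\sum_{r=2}^dr^2\big\|Y^{1/2}Q_r(h\otimes F^{\otimes(r-1)})\big\|_F^2.$$

If $x=Fu$ with $\|u\|\le1$, then $Dg(x)h=\sum_rrQ_r(h\otimes F^{\otimes(r-1)})u^{\otimes(r-1)}$. Hence $Dg(x)^TY\,Dg(x)\preceq\Psi_X(Y)$ for $x\in\mathcal E(4X)$. If $X\preceq4I$, then $\|F\|\le4$ and

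$$\|\Psi_X(Y)\|\le d^416^{d-1}L^2\|Y\|\le\|Y\|/16.$$

### A.2 Proof of Lemma 1

By (a), the $Z_i$ are stable, and they increase with $i$. Let $t_0=0$ and $t_i=iT/s$. We show by induction that $x(t)\in\mathcal E(Z_i)$ for all admissible $t\le t_i$. For $i=0$, this follows from $BB^T\preceq Z_0$.

For the inductive step, we claim that every matrix $Z$ of the inner loop satisfies $x(t)\in\mathcal E(Z)$ for all admissible $t\in[t_{i-1},t_i]$. This is true for $Z=I$. If it is true for $Z$, then (c) and (d) give $g(x(t))\in\mathcal E(\Phi(\operatorname{cap}Z))$ on that interval. With $\theta=t-t_{i-1}$, variation of constants gives

$$x(t)=e^{(\mu-1)\theta}e^{S\theta}x(t_{i-1})+\int_0^\theta e^{(\mu-1)v}e^{Sv}g(x(t-v))\,dv.$$

The first term lies in $\mathcal E(e^{2\mu\theta}Z_{i-1})$ by stability. By Cauchy–Schwarz and $\int_0^\theta e^{2(\mu-1)v}dv\le e^{2\mu\theta}/2$, the second lies in $\mathcal E\big(\tfrac12e^{2\mu\theta}\mathcal R(\Phi(\operatorname{cap}Z))\big)$. Since $e^{2\mu\theta}\le e^{2/3}<2$,

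$$x(t)x(t)^T\preceq4Z_{i-1}+2\mathcal R(\Phi(\operatorname{cap}Z)).$$

This proves the claim and completes the induction.

By (c), $x(t)\in\mathcal E(Y)\subseteq\mathcal E(X)$. Also $\dot x\dot x^T\preceq2AYA^T+2\Phi(Y)\preceq2da^2X$. Finally,

$$\|X\|\le2+a^{-2}(2\|A\|^2+\|b\|^2+1)+\tau^2\le4.\qquad\square$$

### A.3 Proof of Lemma 2

Write step 4 as $G=G_0+\mathcal T(G)$, where $G_0=\mathcal H^*(C^TC+\tau^2I)$. The linear map $\mathcal T$ preserves positive semidefiniteness. By (b) and (e), its norm is at most $1/32+1/32$. So the unique solution is $G=\sum_{j\ge0}\mathcal T^j(G_0)$, and $\|G\|\le\frac{16}{15}\cdot2a^2\le3a^2$.

Since $\mathcal H^*(Y)\succeq Y$, we get $G\succeq C^TC+\tau^2I$ and $32a^4G\succeq A^TGA+\Psi_X(G)$. For $x\in\mathcal E(4X)$ and $J=A+Dg(x)$, item (e) then gives

$$J^TGJ\preceq2A^TGA+2\Psi_X(G)\preceq64a^4G.$$

Next, $G=\mathcal R^*(Y')$ for some $Y'\succeq\Psi_X(G)$, so $S^TG+GS\preceq-\Psi_X(G)$. Also $Dg^TG+G\,Dg\preceq G+Dg^TG\,Dg\preceq G+\Psi_X(G)$. As $J=S+(\mu-1)I+Dg$, we obtain

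$$J^TG+GJ\preceq(2\mu-1)G.$$

Integrating along segments of the convex set $\mathcal E(4X)$ gives (4) and (5). $\square$

### A.4 Proof of Theorem 2

Put $\sigma=\sigma_{k+1}>0$ and $\Pi=VW$. Step 5 gives $WV=I$ and $V^TG=\Sigma^2W$, so $\Pi$ is the $G$-orthogonal projection onto the range of $V$. For $x\in\mathcal E(X)$, we have

$$\|Wx\|\le1,\qquad\Pi x\in\mathcal E(X),\qquad\|x-\Pi x\|_G\le\sigma.$$

For $\|y\|\le2$, we have $Vy\in\mathcal E(4X)$.

*The error while $\|y\|\le2$.* Let $e=y-Wx$ and $\phi=\|\Sigma e\|^2=\|Ve\|_G^2$, so that $\phi(0)=0$. Then

$$\dot\phi=2\langle Ve,q(Vy)-q(\Pi x)\rangle_G+2\langle Ve,q(\Pi x)-q(x)\rangle_G+2\sigma^2\|y\|^{2p}\,y^T(Wx-y).$$

Since $Ve=Vy-\Pi x$, the first term is at most $(2\mu-1)\phi$ by (5). By (4), the second is at most $16a^2\sigma\sqrt\phi\le\phi/2+128a^4\sigma^2$. The third is at most $2\sigma^2\|y\|^{2p+1}(1-\|y\|)\le\sigma^2/2$. Thus

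$$\dot\phi\le(2\mu-\tfrac12)\phi+129a^4\sigma^2,$$

and $\phi(t)\le258a^4\sigma^2e^{2\mu t}$. By orthogonality,

$$\|x-Vy\|_G^2\le\phi+\sigma^2\le(17a^2e^{\mu t}\sigma)^2.$$

This part of the argument also applies without the damping term.

*Confinement.* Initially $\|y\|\le1$. Suppose that $\|y\|$ first reaches $2$ at an admissible time, and put $\zeta=\sigma\|\Sigma^{-1}y\|$ at that time. Then

$$2\le y^Te\le\|\Sigma^{-1}y\|\sqrt\phi\le\beta\zeta.$$

Since $\|\Sigma Wv\|=\|\Pi v\|_G\le\|v\|_G$ for every $v$, inequality (4) gives

$$y^TW\big(q(Vy)-q(x)\big)\le\|\Sigma^{-1}y\|\cdot8a^2\beta\sigma=8a^2\beta\zeta.$$

Lemma 1 gives $y^TWq(x)\le2\sqrt{2d}\,a$. Using $1\le\beta\zeta/2$, we find

$$\tfrac12\tfrac{d}{dt}\|y\|^2\le8a^2\beta\zeta+2\sqrt{2d}\,a-4^p\zeta^2\le\zeta^2\Big(\beta^2\big(4a^2+a\sqrt{d/2}\big)-4^p\Big).$$

This is negative because $4^p\ge4d^2a^2\beta^2$, which is impossible at a first hitting time. So $y$ stays in the open ball of radius $2$, and in particular exists, at all admissible times. $\square$

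### A.5 Proof of Lemma 3

*Linear maps.* The function $w_E$ is monotone and subadditive on positive semidefinite matrices. For any matrix $M$,

$$w_E(MYM^T)^{1/2}=\|P_EMY^{1/2}\|\le\|M\|\,w_E(Y)^{1/2}+\|P_EMP_{E^\perp}\|\,\|Y\|^{1/2}.$$

Suppose that $\|P_EAP_{E^\perp}\|\le\varepsilon$, so that the same holds for $S$. The matrix $D(t)=P_Ee^{St}P_{E^\perp}$ solves

$$\dot D=P_ESP_ED+P_ESP_{E^\perp}e^{St}P_{E^\perp},\qquad D(0)=0.$$

The compression of $S$ to $E$ has symmetric part at most $-I$, so $\|D(t)\|\le\varepsilon te^{-t}$. Taking $M=A$, $S$ and $e^{St}$ in turn, we obtain

$$\begin{aligned}w_E(AYA^T)&\le2\|A\|^2w_E(Y)+2\varepsilon^2\|Y\|,\\ w_E(\mathcal R(Y))&\le w_E(Y)+\varepsilon^2\|Y\|/2,\\ w_E(\mathcal H(Y))&\le3a^2\big(w_E(Y)+\varepsilon^2\|Y\|\big).\end{aligned}\tag{6}$$

By (1) for the reference model, (6) applies with $E=U^\perp$. Its version for $A^T$, $\mathcal R^*$ and $\mathcal H^*$ applies with $E=N$.

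*The matrix $X$.* Write $w=w_{U^\perp}$. Let $0\preceq Y\preceq2I$, $F=Y^{1/2}$ and $F_0=P_UF$. By (1),

$$\|P_{U^\perp}b\|\le\varepsilon,\qquad\|P_{U^\perp}Q_rF_0^{\otimes r}\|\le2^{r/2}\varepsilon.$$

Telescoping gives $\|F^{\otimes r}-F_0^{\otimes r}\|\le r2^{(r-1)/2}w(Y)^{1/2}$. Therefore

$$w(\Phi(Y))\le K\varepsilon^2+d^42^dL^2w(Y)\le K\varepsilon^2+w(Y)/8.\tag{7}$$

By (c), (d), (6) and (7), one update of the inner loop turns $Z$ into a matrix $Z'$ with

$$w(Z')\le4w(Z_{i-1})+\tfrac12w(Z)+Ka^2\varepsilon^2.$$

The loop starts with $w(I)\le1$, so after $m$ updates

$$w(Z_i)\le8w(Z_{i-1})+Ka^2\varepsilon^2+\tau^2.$$

Since $w(BB^T)\le\varepsilon^2$, we have $w(Z_0)\le6a^2\varepsilon^2$. As $8^s\le8e^{8\mu T}$, it follows that $w(Z_s)\le K\Omega$. Applying (c), (6) and (7) to step 3 gives $w(X)\le K\Omega$.

*The matrix $G$.* Now let $F=2X^{1/2}$ and $F_0=P_UF$, so that $\|F\|\le4$ and $\|F-F_0\|\le K\sqrt\Omega$. For a unit vector $h\in N$, put $M_r=Q_r(h\otimes F^{\otimes(r-1)})$. Then $\|M_r\|_F\le4^{r-1}L$.

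By (1), the columns of $\tilde Q_r(h\otimes F_0^{\otimes(r-1)})$ lie in $N$, where $\tilde Q_r$ belongs to the reference model. Replacing $F$ by $F_0$ and then $Q_r$ by $\tilde Q_r$ yields

$$\|P_{N^\perp}M_r\|_F\le L\big\|F^{\otimes(r-1)}-F_0^{\otimes(r-1)}\big\|+4^{r-1}\varepsilon\le K\sqrt\Omega.$$

Splitting $M_r$ along $N$ and $N^\perp$ and using $\|G\|\le3a^2$, we get

$$\|G^{1/2}M_r\|_F\le4^{r-1}L\,w_N(G)^{1/2}+Ka\sqrt\Omega.$$

By (e) and (2),

$$w_N(\Psi_X(G))\le w_N(G)/8+Ka^2\Omega.$$

Hence $Y'=A^TGA+\Psi_X(G)$ satisfies $w_N(Y')\le a^2w_N(G)+Ka^2\Omega$ and $\|Y'\|\le3a^4$. Also $w_N(C^TC)\le\varepsilon^2$. Applying (6) to the three terms of step 4 gives

$$w_N(G)\le\Big(\frac3{32}+\frac18\Big)w_N(G)+Ka^2\Omega,$$

and the claim follows. $\square$

### A.6 Proofs of Theorems 3 and 1

Let $\varepsilon>\varepsilon_k$, and take $(N,U)$ of order at most $k$ as in Lemma 3. The $\sigma_i$ are the singular values of $G^{1/2}X^{1/2}$, and $G^{1/2}(P_U-P_N)X^{1/2}$ has rank at most $k$. Therefore

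$$\sigma_{k+1}\le\|G^{1/2}(P_N+P_{U^\perp})X^{1/2}\|\le2w_N(G)^{1/2}+\sqrt3\,a\,w_{U^\perp}(X)^{1/2}\le Ka\sqrt\Omega.$$

Letting $\varepsilon\downarrow\varepsilon_k$ proves Theorem 3.

The bounds of Theorem 1 follow from Theorems 2 and 3 and from $C^TC\preceq G$. For the running time, step 2 performs $sm$ updates. By (a), each evaluation of $\mathcal R$ is a linear system with $n^2$ unknowns, and so is step 4. The maps $\Phi$ and $\Psi_X$ cost $n^{O(d)}$ operations. The damping term is returned in the factored form (3). $\square$

### A.7 Proof of Theorem 4

We reduce from one-in-three satisfiability without negations, which is NP-complete [7, problem LO4]. After adding an anchor variable with index $1$, it takes the following form. We are given distinct vectors $h\in\{0,1\}^\nu$ with four ones each, and must decide whether some $\xi\in\{\pm1\}^\nu$ is orthogonal to all of them. If so, we may take $\xi_1=1$. Below, polynomials in $\nu$ may depend on $k$ but not on the parameter $\eta$.

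*A rank-one test.* Let $E$ have coordinates $v_0$ and $v_{ij}$ for $1\le i<j\le\nu$. Let $Y(v)$ be the symmetric matrix with all diagonal entries $v_0$ and off-diagonal entries $v_{ij}$. Let $F=\mathbb R^\nu$, with standard basis $e_i$. Define linear maps $\Gamma_1,\dots,\Gamma_R:E\to F$ as follows:

- the $\nu$ maps $v\mapsto Y(v)e_i$;
- for each $h$, the two maps $v\mapsto(h^TY(v)e_1)\,e_1$ and $v\mapsto(h^TY(v)e_1)\,e_2$.

If $\xi$ is a solution and $Y(v^*)=\xi\xi^T$, then $\Gamma_iv^*=\gamma_i\xi$ for some scalars $\gamma_i$. The converse holds robustly.

**Lemma 4.** *Let $\rho=1/(100\nu^2)$. If there are unit vectors $v\in E$ and $f\in F$ such that every $\Gamma_iv$ is within $\rho$ of the line $\mathbb Rf$, then the instance has a solution.*

*Proof.* Put $Y=Y(v)$, $\kappa=f^TYf$ and $\rho'=2\sqrt\nu\rho$. The columns of $Y$ are within $\rho$ of the line and $Y$ is symmetric, so $\|Y-\kappa ff^T\|_F\le\rho'$. As $\|Y\|_F\ge1$, we have $|\kappa|\ge1/2$.

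The diagonal of $Y$ is constant, which gives $|f_i^2-1/\nu|\le4\rho'$. So $\xi_i=\operatorname{sign}f_i$ satisfies $|\sqrt\nu f_i-\xi_i|\le4\nu\rho'\le1/2$.

One of $e_1,e_2$ has distance at least $1/\sqrt2$ from the line. Hence $|h^TYe_1|\le2\rho\le\rho'$ for each $h$. It follows that $|\kappa f_1h^Tf|\le5\rho'$ and $|h^Tf|\le20\sqrt\nu\rho'$. Thus $|h^T\xi|\le36\nu\rho'<1$, and the integer $h^T\xi$ is zero. $\square$

*The model.* For (i), put $\ell=k-6$ and $\ell'=2$. For (ii), put $\ell=\ell'=(k-4)/2$. Fix a rational $\eta\in(0,1)$, to be chosen later.

The variables are $z=(x,\theta)$, where $\theta=(\theta_0,\dots,\theta_R)$. The vector $x$ ranges over the orthogonal sum of *levels* $E_0,\dots,E_\ell,F_0,\dots,F_{\ell'}$, which are copies of $E$ and $F$. In case (ii) there is one more level, of dimension one, spanned by $e_*$. We define the following operators, each zero where not specified.

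- $D$ multiplies the levels by the distinct integers $1,2,3,\dots$
- $M_0$ maps $E_j$ to $E_{j+1}$ for $j<\ell$, multiplying the coordinate $v_0$ by $\eta$ and keeping the others. It maps $F_j$ to $F_{j+1}$ for $j<\ell'$, keeping the first coordinate and multiplying the others by $\eta$.
- $M_i$, for $i\ge1$, acts as $\Gamma_i$ from $E_\ell$ to $F_0$. In case (ii) and for $2\le i\le\nu$, it also maps $f\in F_{\ell'}$ to $f_ie_*$.

Let $q^0$ be the vector field

$$\dot x=Dx+\sum_{i=0}^R\theta_iM_i^Tx+\|z\|^2e_*,\qquad\dot\theta=0,$$

where the term in $e_*$ is present only in case (ii). We observe the coordinate $v_0$ of $E_0$ and set $B=I$.

For a sufficiently large integer $\Lambda$, polynomial in $\nu$, the field $q(z)=q^0(z)/\Lambda-3z$ gives a tame model. This change of vector field preserves exact reductions and alters distances by a factor of at most $\Lambda$. We may therefore argue with $q^0$.

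*Solvable instances.* Let $v^{(j)}\in E_j$ be $v^*$ with all coordinates except $v_0$ multiplied by $\eta^{\ell-j}$. Let $f^{(j)}\in F_j$ be $\xi$ with all coordinates except the first multiplied by $\eta^j$. Then

$$M_0v^{(j)}=\eta v^{(j+1)}\ \ (j<\ell),\qquad M_iv^{(\ell)}=\gamma_if^{(0)}\ \ (i\ge1),\qquad M_0f^{(j)}=f^{(j+1)}\ \ (j<\ell').$$

Consider the $\ell+\ell'+4=k$ linear forms

$$\langle v^{(j)},x\rangle,\qquad\langle f^{(j)},x\rangle,\qquad\theta_0,\qquad\sum_{i\ge1}\gamma_i\theta_i.$$

In case (i) they obey a closed ODE. In case (ii) the only obstruction is the term $\eta^\ell\sum_{i=2}^\nu\xi_i\theta_ix_*$ in the derivative of $\langle f^{(\ell)},x\rangle$. We remove it by subtracting it from the equation of the first coordinate of $F_\ell$.

Finally, we replace the observable by $\langle v^{(0)},x\rangle$. Both changes have norm at most $\nu\eta^\ell$. Taking $N$ to be the common kernel of the forms, we obtain $\varepsilon_k\le\varepsilon:=\nu\eta^\ell$.

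*Unsolvable instances.* Suppose that a model at distance $\delta<1$ has an exact reduction $(N,U)$. Its matrix $\tilde B$ is invertible, so $U=\mathbb R^n$, and the order is the rank of $P=P_{N^\perp}$.

Let $\hat D=D\oplus0$ be the linear part of $q^0$, and let $L_z=(Dq^0(z)-\hat D)^T$. By (1), $N^\perp$ is invariant under the corresponding matrices of the reference model. Hence, for all unit vectors $z$,

$$\|(I-P)\hat DP\|\le\delta,\qquad\|(I-P)L_zP\|\le2\delta,\qquad\|(I-P)C^T\|\le\delta.$$

Two values of $L_z$ matter. If $z$ is the unit vector of $\theta_i$, then $L_z$ acts as $M_i$ on the levels $E_j$ and $F_j$. In case (ii), we also have $L_ze_*=2z$ for every $z$.

Regard the $\theta$-space as one more level, on which $\hat D$ vanishes. Since $\hat D$ is symmetric, $\|P\hat D-\hat DP\|\le\delta$. Its eigenvalues on different levels differ by at least $1$, so every block of $P$ between different levels has norm at most $\delta$. Delete these blocks and round the eigenvalues of the remaining matrix to $0$ or $1$. For small $\delta$, this gives a block-diagonal projection $P'$ with $\|P-P'\|=O_k(\delta)<1$, and therefore of the same rank as $P$.

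Let $\mathcal V$ be the range of $P'$. It is the sum of its intersections with the levels. For a polynomial $\pi$ and $\delta'=\pi(\nu)\delta$, we have

$$\|(I-P')L_zP'\|\le\delta'\quad(\|z\|=1),\qquad\|(I-P')C^T\|\le\delta'.$$

Assume now that $\delta'<\eta\rho$, enlarging $\pi$ if necessary so that this also justifies the rounding.

The bound on $C^T$ shows that $\mathcal V\cap E_0\ne0$. Along both chains, $M_0$ has smallest singular value $\eta>\delta'$. So $P'M_0$ maps $\mathcal V\cap E_j$ injectively into $\mathcal V\cap E_{j+1}$, and likewise for the $F_j$. In particular, $\mathcal V$ meets every $E_j$ nontrivially.

Take a unit vector $v\in\mathcal V\cap E_\ell$. Every $\Gamma_iv$ is within $\delta'<\rho$ of $\mathcal V\cap F_0$. By Lemma 4, this space has dimension at least $2$. The same then holds for every $\mathcal V\cap F_j$.

In case (i), this gives $\dim\mathcal V\ge(\ell+1)+6>k$.

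In case (ii), $\mathcal V\cap F_\ell$ contains a unit vector $f$ with $f_1=0$. Some $i\ge2$ has $|f_i|\ge\nu^{-1/2}>\delta'$. Since $M_if=f_ie_*$ and the level of $e_*$ has dimension one, $e_*\in\mathcal V$. Then $2z=L_ze_*$ is within $\delta'$ of $\mathcal V$ for every unit vector $z$, which forces $\mathcal V=\mathbb R^n$.

*Choice of $\eta$.* For unsolvable instances, we have shown that $\varepsilon_k$ in case (i), and $\varepsilon_{n-1}$ in case (ii), is at least $\eta/\pi'(\nu)$ for a polynomial $\pi'$. The dimension $n$ is polynomial in $\nu$, and $\alpha\ell>1$ in both cases. So $\eta=\nu^{-c'}$, with a sufficiently large constant integer $c'$, gives

$$\eta/\pi'(\nu)>n^c(\nu\eta^\ell)^\alpha=n^c\varepsilon^\alpha.$$

The construction takes polynomial time. $\square$

### A.8 Proof of Theorem 5

Run steps 1–4 with $T=0$. Since $B=I$, we have $Z_1\succeq I$ and hence $X\succeq I$. Let $g_1\ge\dots\ge g_n$ be the eigenvalues of $G^{1/2}$, and put $g_0=1$. Theorem 3 gives

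$$g_{k+1}\le\sigma_{k+1}\le Ka^2(\varepsilon_k+\tau).$$

The ratios $g_{j+1}/g_j$ for $0\le j\le k$ have product $g_{k+1}$. So one of them, say $\rho=g_{j+1}/g_j$, is at most $g_{k+1}^{1/(k+1)}$.

Let $N$ be spanned by the eigenvectors of $G$ with indices above $j$, and let $P=P_{N^\perp}$. Define

$$\tilde q(x)=P_Nq(x)+Pq(Px),\qquad\tilde B=I,\qquad\tilde C=CP.$$

Then $(N,\mathbb R^n)$ is an exact reduction of this model, of order $j\le k$.

It remains to bound the distance. By Lemma 2, $\|C-\tilde C\|\le g_{j+1}\le2a\rho$. For a unit vector $h\in N$, the same lemma gives

$$\|Ah\|_G^2+h^T\Psi_X(G)h\le32a^4g_{j+1}^2.$$

Now use (e), the bound $X\succeq I$, and the inequality $\|v\|_G\ge g_j\|Pv\|$. They show that $\|PAh\|$ and $\|PQ_r(h\otimes I)\|_F$ are at most $6a^2\rho$.

Finally, $A-\tilde A=PAP_N$ and $Q_r-\tilde Q_r=PQ_r(I-P^{\otimes r})$. By the symmetry of $Q_r$,

$$\|Q_r-\tilde Q_r\|_F^2\le r\,\|PQ_r(P_N\otimes I)\|_F^2\le36\,rna^4\rho^2.$$

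The distance is therefore at most $6\sqrt{dn}\,a^2\rho\le K\sqrt n\,a^3(\varepsilon_k+\tau)^{1/(k+1)}$. $\square$
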